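# Does Bias Correction Survive Inversion? Quantile Treatment Effects in Regression Discontinuity and Kink Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile treatment effects in regression discontinuity designs are estimated by correcting the bias of a distribution function estimate and then inverting it. We ask how much of the correction can be kept, by this or any other estimator. Suppose that the conditional distribution has $\beta$ derivatives in the running variable, and that the compliers' distribution functions have Hölder smoothness $\alpha\ge1$. At standard deviation $(nh)^{-1/2}$, the least worst-case bias is $h^\beta+n^{-\alpha\beta/(2\beta+1)}$, up to logarithmic factors in the second term. If the estimated quantiles must not cross, the second term becomes $n^{-\alpha\beta/(2\beta+\alpha)}$. The usual inverse can have a bias of the same order as its standard deviation, yet at the usual bandwidths a first-order equivalent estimator attains the optimal rate. For the average effect over $R$ cutoffs with $n$ observations each, the effective sample size is $\min(Rn,n^\alpha)$. Parallel results hold for kink designs.

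**Keywords:** bias correction, bias–variance trade-off, local Wald estimator, minimax rate, quantile crossing, regression discontinuity design

**JEL Codes:** C13, C14, C21

## 1 Introduction

Bias correction is a routine step in the regression discontinuity design (RDD). For a mean effect, a local quadratic fit with bandwidth $h$ has standard deviation of order $(nh)^{-1/2}$ and bias of order $h^3$. A researcher can therefore obtain less bias by accepting more noise. Quantile effects need one more step, because the corrected object is a cumulative distribution function (CDF) that has to be inverted.

Chiang, Hsu and Sasaki (2019; henceforth CHS) build uniform confidence bands on this two-step procedure. Their Remark 3 justifies it by the principle that inversion preserves the order of the bias. The principle is correct for the centering term of the linearized estimator, which is all that their bands require. It leaves open what happens to the expectation of the estimator itself. That expectation determines the error that remains when estimates from many schools, districts or years are averaged.

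To our knowledge, it has not been asked how small the bias of a quantile estimator can be in these designs. We answer this question in the worst case over smoothness classes, with three findings.

First, the trade-off familiar from mean effects holds down to a floor, and no estimator gets below that floor. The floor is the minimax estimation rate raised to the power $\alpha$, the smoothness of the compliers' CDF. Under the smoothness assumed by CHS, a bias of order $h^3$ at $h=n^{-1/5}$ is unattainable uniformly, even in a sharp design.

Second, requiring the estimated quantile function to be monotone raises the floor by a power of $n$ whenever $\alpha>1$. Monotonization is often regarded as free, but it worsens the attainable rate of the bias.

Third, the usual inverse is not optimal. In a fuzzy design its bias can be of the same order as its standard deviation, however smooth the compliers' distribution is. We construct an optimal estimator by adding corrections computed from the observations outside the bandwidth.

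Section 2 reviews related work, and Section 3 describes the leading case. Section 4 states the general results, Section 5 extends them to many cutoffs, and Section 6 concludes. The proofs are in the appendix.

## 2 Relation to the Literature

**Literature on Quantile Effects and Their Bias:** Frandsen, Frölich and Melly (2012) identify complier quantiles in the fuzzy RDD. Chen, Chiang and Sasaki (2020) treat the regression kink design (RKD) with a binary treatment. CHS extend the robust inference of Calonico, Cattaneo and Titiunik (2014) to quantile processes. Guerre and Sabbah (2012) bound the bias of the population version of local polynomial quantile regression. Franguridi, Gafarov and Wüthrich (2020) derive and correct the $1/n$ bias of parametric quantile regression. These papers study particular estimators, whereas our lower bounds cover all estimators.

**Literature on Bias–Variance Trade-offs:** The closest results are those of Low (1995), who determines the trade-off for linear functionals, and Derumigny and Schmidt-Hieber (2023), who develop general lower bounds. Their argument gives the term $h^\beta$ in our rates. The two floors, and an estimator that follows the linear trade-off down to them, appear to be new.

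**Literature on Nonlinear Functionals:** Our first floor uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our estimator combines the smoothed inverse of Dette and Volgushev (2008), Taylor expansion with independent subsamples (Nemirovski, 2000), and the sparse products of Smolyak (1963). Robins, Li, Tchetgen and van der Vaart (2008) use a related truncation for higher-order influence functions.

**Literature on Monotonicity:** Chernozhukov, Fernández-Val and Galichon (2010) show that rearrangement never increases the $L^p$ error of a quantile curve. Dai, Song, Barber and Raskutti (2020) study the bias of isotonic regression, and Jacob and Thiery (2015) study the existence of nonnegative unbiased estimators. We find the optimal bias rate among all monotone estimators.

## 3 An Overview

Consider a fuzzy RDD with outcome $Y$, binary treatment $D$, running variable $X$ and cutoff zero. Let $\Delta>0$ be the jump in the treatment probability. Let $F_d$ and $Q_d$ be the CDF and quantile function of the compliers' potential outcome under treatment $d$. The quantile treatment effect is $\tau=Q_1-Q_0$. We scale the outcome so that the quantiles of interest lie inside $[0,1]$.

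Fix $d$. The jump of $(2d-1)P(Y\le y,D=d\mid X=x)$ at $x=0$ is $m(y)=\Delta F_d(y)$. Let $\hat m$ be its local quadratic estimate with bandwidth $h$. With a common bandwidth in the numerator and denominator, the CHS estimator is the first crossing
$$
\hat Q_d(\theta)=\inf\{y\in[0,1]:\hat m(y)/\hat m(\infty)\ge\theta\}. \tag{3.1}
$$
Throughout, an estimator is set to one if it is undefined.

Define $\psi(y,\theta)=m(y)-\theta m(\infty)$, and define $\hat\psi$ from $\hat m$ in the same way. Then
$$
Q_d(\theta)=\int_0^1 1\{\psi(y,\theta)<0\}\,dy .
$$
Replacing the indicator by a smooth step $H(\psi/\lambda)$ changes the integral by $O(\lambda^\alpha)$. We can expand the smooth step around a pilot estimate $V$, provided that $\lambda$ exceeds the pilot's error. With three derivatives in $x$, the best pilot has error $n^{-3/7}$. This explains the floor $n^{-3\alpha/7}$.

The difficulty is to estimate the powers $(\psi-V)^k$ in the expansion. A product of $k$ independent estimates at bandwidth $h$ is too noisy, and a product at the pilot's bandwidth is too biased. We use a ladder of bandwidths between the two and limit the *total* number of steps that the $k$ factors take down the ladder.

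Let $\chi$ be a polynomial times the standard normal density, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. For $\alpha\le2$, take the normal density itself. Put $H(x)=\int_x^\infty\chi(u)\,du$ and $L=\lceil\log n\rceil$. In this section $s(b)=(nb)^{-1/2}$.

**Algorithm 1 (Bias-Corrected Inverse).**

*Step 1.* Choose an integer $J\ge0$. Set $g=2^{J+1}h$, $h_j=2^{-j}g$ for $0\le j\le J$, and $\lambda=L^7s(g)$.

*Step 2.* Divide the indices $1,\dots,n$ into folds $l=0,\dots,L$ of nearly equal size. Compute $\hat\psi_{l,j}$ like $\hat\psi$, but by unweighted quadratic fits to the observations of fold $l$ with $h_j/2<|X_i|\le h_j$. Set $V=\hat\psi_{0,0}$.

*Step 3.* For $l\ge1$, set $A_{l,0}=\hat\psi_{l,0}-V$ and $A_{l,j}=\hat\psi_{l,j}-\hat\psi_{l,j-1}$ for $j\ge1$. Set $\Pi_0=1$, $\Pi_1=\hat\psi-V$ and
$$
\Pi_k=\sum_{j_1+\dots+j_k\le J}\ \prod_{l=1}^kA_{l,j_l},\qquad 2\le k\le L. \tag{3.2}
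$$

*Step 4.* Let $\tilde Q_d(\theta)$ be the point of $[0,1]$ nearest to
$$
Q^\circ(\theta)=\int_0^1\sum_{k=0}^L\frac{H^{(k)}(V(y,\theta)/\lambda)}{k!\,\lambda^k}\,\Pi_k(y,\theta)\,dy. \tag{3.3}
$$

With $g$ of order $n^{-1/7}$, this estimator has standard deviation $O((nh)^{-1/2})$ and bias $O(h^3+n^{-3\alpha/7}L^{7\alpha})$. With $J=0$, it is monotone with probability tending to one.

**Remark 1.** The powers of $L$ are chosen to keep the proofs short. The algorithm establishes attainable rates, and we make no claim about its performance in samples of ordinary size.

## 4 A Unified Framework

### 4.1 The General Framework

Let $v=0$ for a discontinuity and $v=1$ for a kink. Fix an integer $\beta>v$ and constants $\alpha\ge1$, $M\ge4$ and $a\in(0,1/2)$. Write $\Theta=[a,1-a]$ and $\mu_d(x,y)=P(Y\le y,D=d\mid X=x)$ for $y\in(-\infty,\infty]$.

For a function on $[0,1]$, put $q=\lceil\alpha\rceil-1$. Let $\|\cdot\|_\alpha$ be the largest of the supremum norms of its derivatives of orders $0,\dots,q$ and the $(\alpha-q)$-Hölder constant of its $q$-th derivative.

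**Assumption 1 (Model).** We observe $n$ independent draws of $(Y,D,X)$ from a law in the class $\mathcal P$ defined by the following conditions, for $d=0,1$.

(i) On $[-1,1]$, $X$ has a density between $1/M$ and $M$.

(ii) On $[-1,0)$ and on $(0,1]$, the derivatives of $\mu_d(\cdot,y)$ up to order $\beta$ exist and are bounded by $M$, for every $y$.

(iii) For a CDF $F_d$ and a constant $\Delta\in[1/M,M]$,
$$
\partial_x^v\mu_d(0^+,y)-\partial_x^v\mu_d(0^-,y)=(2d-1)\Delta F_d(y).
$$

(iv) $F_d(0)\le a/2$ and $F_d(1)\ge1-a/2$. On $[0,1]$, $F_d$ has a density between $1/M$ and $M$, and $\|F_d\|_\alpha\le M$.

Condition (iii) is the identifying equation of Frandsen, Frölich and Melly (2012) when $v=0$, and of Chen, Chiang and Sasaki (2020) when $v=1$. Condition (iv) with $\alpha=1$ is a uniform counterpart of Assumption FQRD (iv) of CHS. We assume nothing about the smoothness in $y$ of the distributions of always-takers and never-takers.

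The following notation records the orders of bias and noise:
$$
\gamma=\beta-v,\qquad \kappa=v+\tfrac12,\qquad s(b)=n^{-1/2}b^{-\kappa}.
$$
Let $h_*=n^{-1/(2\beta+1)}$, which solves $b^\gamma=s(b)$. Let $h_\dagger\le h_*$ solve $b^\gamma=s(b)^\alpha$. Define
$$
r_n=s(h_*)=n^{-\gamma/(2\gamma+2\kappa)},\qquad \rho_n=s(h_\dagger)=n^{-\gamma/(2\gamma+2\alpha\kappa)}.
$$

### 4.2 The Estimator

Now $\hat m$ estimates $m=\Delta F_d$ from the $v$-th derivatives of two one-sided local polynomial fits of order $p$, with kernel $K$ and bandwidth $h$. In Algorithm 1, the fits of Step 2 have order $\beta-1$ and also use $v$-th derivatives, and $s$ is as just defined.

**Assumption 2 (Tuning).**

(i) $v\le p\le\beta-1$. The kernel is bounded, nonnegative and supported on $[-1,1]$, with positive integral on each side of zero.

(ii) $nh^{2p+3}\le1$, and $s(h)\le n^{-\epsilon}$ for a fixed $\epsilon>0$.

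Below, $c$ and $C$ are positive constants that do not depend on $n$, $h$, $J$ or $P\in\mathcal P$. All bounds are for sufficiently large $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over $\mathcal P$.

**Theorem 1 (Bias-Corrected Inverse).** *Suppose that Assumptions 1 and 2 hold and $2^Jh\le h_*$.*

*(i) Uniformly in $P\in\mathcal P$ and $\theta\in\Theta$,*
$$
|E\tilde Q_d(\theta)-Q_d(\theta)|\le C(h^{p+1-v}+\lambda^\alpha),\qquad \operatorname{sd}\tilde Q_d(\theta)\le Cs(h).
$$

*(ii) If $J=0$, then $\tilde Q_d$ is increasing on $\Theta$ except with negligible probability. Its running maximum therefore also satisfies (i).*

*(iii) Fix $P$ such that $F_d$ has a continuous density on $[0,1]$. Suppose that $(\hat m-m)/s(h)$ converges weakly in $\ell^\infty([0,1]\cup\{\infty\})$ to a process with continuous paths on $[0,1]$. If $\lambda^\alpha=o(s(h))$, then $\sup_\Theta|\tilde Q_d-\hat Q_d|=o_p(s(h))$.*

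See Appendix A.2 for a proof. The weak convergence in (iii) is the one on which the CHS bands rest. Those bands can thus be centered at $\tilde Q_1-\tilde Q_0$ with no change in width or limiting coverage.

### 4.3 The Optimal Trade-off

Fix a sufficiently large constant $C_0$. Consider all estimators $\check Q$ of $Q_1$, possibly randomized, whose standard deviation is at most $C_0s(h)$ for every $P\in\mathcal P$ and $\theta\in\Theta$. Define
$$
B_n(h)=\inf_{\check Q}\ \sup_{P\in\mathcal P,\ \theta\in\Theta}|E_P\check Q(\theta)-Q_1(\theta)|.
$$
Let $B_n^\uparrow(h)$ be the same infimum over those estimators that are nondecreasing in $\theta$.

**Theorem 2 (Optimal Bias).** *Suppose that $h\le h_*$ and $s(h)\le n^{-\epsilon}$. Then*
$$
c\,(h^\gamma+r_n^\alpha L^{-\alpha})\le B_n(h)\le C\,(h^\gamma+r_n^\alpha L^{7\alpha}), \tag{4.1}
$$
$$
c\,(h^\gamma+\rho_n^\alpha L^{-2\alpha})\le B_n^\uparrow(h)\le C\,(h^\gamma+\rho_n^\alpha L^{7\alpha}). \tag{4.2}
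$$
*The bounds (4.1) also hold for estimating $\tau(\theta)$ at any fixed $\theta\in\Theta$ and, when $v=0$, over the subclass of sharp designs. The lower bound $c\,r_n^\alpha L^{-\alpha}$ holds for every estimator whose variance is bounded by a fixed power of $n$.*

See Appendix A.4 for a proof. The gap between (4.1) and (4.2) has a simple source. Suppose that the always-takers' outcomes are concentrated in an interval of length $\ell$. Their noise then hides the complier mass in that interval. The increment of a monotone estimator over the interval is nonnegative and has mean about $\ell$, so its typical size cannot be much larger than $\ell$. Such a statistic cannot track a quantity measured with much larger noise. An estimator that may cross faces no such limit.

### 4.4 The Usual Inverse Revisited

Besides (3.1), consider the rearranged inverse
$$
\hat Q_d^R(\theta)=\int_0^11\{\hat m(y)/\hat m(\infty)<\theta\}\,dy .
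$$

**Theorem 3 (Bias of the Usual Inverse).** *Suppose that Assumption 2 holds, and fix $\theta\in\Theta$ with $\theta>1/2$.*

*(i) There are laws in $\mathcal P$ with uniformly distributed complier outcomes under which $\hat Q_1(\theta)$, $\hat Q_1^R(\theta)$ and $\hat Q_1(\theta)-\hat Q_0(\theta)$ all have bias at most $-c\,s(h)$.*

*(ii) Over the laws in $\mathcal P$ for which the density of $Y$ given $(D,X)$ is at most two, the largest absolute bias of $\hat Q_1(\theta)$ is at least $c\,s(h)^{\min(\alpha,2)}$.*

See Appendix A.5 for a proof. Part (i) holds for one fixed law in which the always-takers' outcomes are heaped at $Q_1(\theta)$. It also holds along sequences of smooth laws that approach this one.

For $\beta=3$, Theorem 2 gives the critical values of $\alpha$ in the table below. Above the critical value, the nominal bias $h^{3-v}$ is attainable at standard deviation $O(s(h))$. Below it, the nominal bias is not attainable.

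| Design | Bandwidth | Nominal bias | Any estimator | Monotone estimators |
|---|---|---|---|---|
| RDD | $n^{-1/5}$ | $n^{-3/5}$ | $7/5$ | $3/2$ |
| RDD | $n^{-1/4}$ | $n^{-3/4}$ | $7/4$ | $2$ |
| RKD | $n^{-1/5}$ | $n^{-2/5}$ | $7/5$ | $2$ |

**Remark 2.** CHS assume a Lipschitz third derivative in $x$ and continuous, positive complier densities. This corresponds to $\beta=4$ and $\alpha=1$, where the floor is $n^{-4/9}$ up to logarithms. More smoothness in $x$ does not restore the rate $n^{-3/5}$, because $r_n>n^{-1/2}$ for every $\beta$.

**Remark 3.** The lower bound in (4.1) uses only laws with smooth, uniformly bounded outcome densities. The lower bound in (4.2) uses smooth always-taker densities that are not uniformly bounded. We do not claim that (4.2) is sharp when such a bound is imposed.

## 5 Extension: Many Cutoffs

Applications often combine many cutoffs (see Bertanha, 2020). Averaging reduces noise but not bias, a point studied for parametric and series quantile regression by Volgushev, Chao and Cheng (2019).

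Suppose that we observe $R$ independent samples of size $n$, from arbitrary laws $P_1,\dots,P_R\in\mathcal P$. The target is $\bar\tau=R^{-1}\sum_{r=1}^R\tau_r(\theta)$ for a fixed $\theta\in\Theta$.

**Theorem 4 (Many Cutoffs).** *Let $R\le n^\zeta$ for a fixed $\zeta<\gamma/\kappa$. The minimax root mean squared error $\mathcal R$ for $\bar\tau$, over all estimators based on the $Rn$ observations, satisfies*
$$
c\{(Rn)^{-\gamma/(2\beta+1)}+r_n^\alpha L^{-\alpha}\}\le\mathcal R\le C\{(Rn)^{-\gamma/(2\beta+1)}+r_n^\alpha L^{7\alpha}\}.
$$

See Appendix A.6 for a proof. Up to logarithms, the rate is that of a single sample of size $\min(Rn,n^\alpha)$. Additional cutoffs help until $R$ reaches $n^{\alpha-1}$. When $\alpha=1$, they improve the worst-case error by at most a logarithmic factor.

The average of the estimators from Algorithm 1 attains the upper bound. By Theorem 3(i), for $\theta>1/2$ the average of the usual estimators has worst-case error at least $c\,r_n$, for every $R$, every $\alpha$ and every bandwidth satisfying Assumption 2.

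## 6 Summary

Bias correction can be carried through inversion down to a floor set by the smoothness of the compliers' distribution. Forbidding quantile crossing raises that floor. We have determined both floors up to logarithmic factors. The exact logarithmic factors remain open.

For a practitioner with one cutoff and well-behaved outcome densities, our results give no reason to change the CHS bands. The bias matters when non-complier outcomes are heaped near a quantile of interest, or when many estimates are averaged. In the latter case, monotonicity should be imposed after averaging.

## A Mathematical Appendix

In A.1 and A.2 we drop the index $d$. We write $E_X$ and $P_X$ for conditioning on $X_1,\dots,X_n$. For functions of $(y,\theta)$, $\|\cdot\|$ is the supremum over $[0,1]^2$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $\hat m'$ be any of the linear estimators in Algorithm 1, with order $p'$, bandwidth $b$ and sample or fold size $n'$. Put $s'=(n'b^{1+2v})^{-1/2}$. Outside an event of negligible probability determined by the $X_i$, the fits exist and*
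$$
\sup_y|E_X\hat m'-m|\le Cb^{p'+1-v},\qquad P_X\Big(\sup_y|\hat m'-E_X\hat m'|>Cs'(1+x)\Big)\le e^{-x^2}\quad(x\ge0).
$$

*Proof.* We have $n'b\ge cn^{2\epsilon}/L$. By Bernstein's inequality, except with negligible probability, the window contains at most $Cn'b$ observations and the normalized one-sided Gram matrices have eigenvalues at least $c$. Then
$$
\hat m'(y)=\sum_iw_i1\{Y_i\le y,D_i=d\},\qquad |w_i|\le \frac{C\,1\{|X_i|\le b\}}{n'b^{1+v}}.
$$
The fits reproduce polynomials of order $p'$, so Taylor's theorem gives the bias bound.

Symmetrize, order the $Y_i$ and apply Doob's inequality. This gives
$$
E_X\sup_y|\hat m'-E_X\hat m'|\le4\Big(\sum_i w_i^2\Big)^{1/2}\le Cs'.
$$
Changing $(Y_i,D_i)$ moves the supremum by at most $|w_i|$, so the bounded differences inequality gives the tail bound. ∎

**Lemma 2.** *Let $Q_\lambda(\theta)=\int_0^1H(\psi(y,\theta)/\lambda)\,dy$. For small $\lambda$ and $\theta\in\Theta$, the following hold.*

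*(a) Put $\Xi(y)=\exp\{-c(y-Q(\theta))^2/\lambda^2\}$, so that $\int\Xi\le C\lambda$. Then $|H^{(k)}(x/\lambda)|\le C\,k!\,\Xi(y)$ whenever $k\ge1$, $y\in[0,1]$ and $|x-\psi(y,\theta)|\le\lambda$.*

*(b) $|Q_\lambda(\theta)-Q(\theta)|\le C\lambda^\alpha$.*

*(c) $Q_\lambda'(\theta)=-\Delta\lambda^{-1}\int_0^1H'(\psi/\lambda)\,dy\ge1/(2M)$. If $F'$ is continuous, then $Q_\lambda'\to Q'$ uniformly on $\Theta$.*

*Proof.* The function $H$ is entire, and $|H(z)-H(u)|\le Ce^{-u^2/4}$ for real $u$ and $|z-u|=1$. Cauchy's estimate gives $|H^{(k)}(u)|\le C\,k!\,e^{-u^2/4}$. Since $|\psi(y,\theta)|\ge M^{-2}|y-Q(\theta)|$, (a) follows.

Let $\bar Q(z)$ be the Lebesgue measure of $\{y\in[0,1]:F(y)<z\}$. It is bounded, nondecreasing and Lipschitz. On $(a/2,1-a/2)$ it equals $Q$, whose Hölder norm is at most $C$ by the inverse function theorem. Fubini's theorem gives
$$
Q_\lambda(\theta)=\int\chi(u)\,\bar Q(\theta+\lambda u/\Delta)\,du.
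$$
Taylor's theorem, the vanishing moments and the Gaussian tails of $\chi$ give (b).

For (c), differentiate both expressions for $Q_\lambda$ and use $Q'\ge1/M$. The lower bound follows from $\chi\ge0$ if $\alpha\le2$, and from the Lipschitz continuity of $Q'$ if $\alpha>2$. The last claim follows from the uniform continuity of $Q'$. ∎

### A.2 Proof of Theorem 1

**Step 1: Good events.** Put $\sigma=L^2s(g)$, so that $\sigma/\lambda=L^{-5}$. Note that $\lambda\to0$, $J+2\le2L$, $g^\gamma\le Cs(g)$ and $s(h_j)=2^{\kappa j}s(g)$.

By Lemma 1 with $x=L$, except with negligible probability,
$$
\|\hat\psi-\psi\|\le CLs(h),\qquad\|\hat\psi_{l,j}-\psi\|\le\tfrac12\sigma2^{\kappa j}\quad\text{for all }l,j. \tag{A.1}
$$
Let $\mathcal G$ be the event that (A.1) and the design conditions of Lemma 1 hold. Let $\mathcal A\supset\mathcal G$ be the event that the design conditions hold and $\|V-\psi\|\le\sigma/2$.

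Write $E'$ for expectation given the $X_i$ and $V$. The estimator $\hat\psi$ uses only observations with $|X_i|\le h$, and all the others use only observations with $|X_i|>h$. Hence, given the $X_i$, the estimator $\hat\psi$ and the $L+1$ collections $(\hat\psi_{l,j})_j$ are independent.

**Step 2: Linear representation.** On $\mathcal G$ we have $\|A_{l,j}\|\le\sigma2^{\kappa j}$. The sum (3.2) has at most $(2L)^k$ terms, so
$$
|\Pi_k|\le(2L\sigma)^k2^{\kappa J},\qquad k\ge2. \tag{A.2}
$$
By Lemma 2(a), the terms $k\ge2$ of (3.3) total at most
$$
C\lambda2^{\kappa J}\sum_{k\ge2}(2L^{-4})^k\le Cs(h)/L.
$$
Also, $H(V/\lambda)+H'(V/\lambda)(\psi-V)/\lambda$ differs from $H(\psi/\lambda)$ by at most $CL^{-10}\Xi$. Therefore, on $\mathcal G$ and uniformly on $\Theta$,
$$
Q^\circ=Q_\lambda+\int_0^1\lambda^{-1}H'(V/\lambda)(\hat\psi-\psi)\,dy+O(s(h)/L). \tag{A.3}
$$

The integral is at most $C\|\hat\psi-\psi\|$ in absolute value. Since $Q(\theta)$ is bounded away from $0$ and $1$, it follows that $\tilde Q=Q^\circ$ on $\mathcal G$. Lemma 1 and $h^{p+1-v}\le s(h)$ now give $E(\tilde Q-Q_\lambda)^2\le Cs(h)^2$. As $Q_\lambda$ is nonrandom, this proves the bound on the standard deviation.

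On $\mathcal A$, each $A_{l,j}$ has $L^2(E')$ norm at most $\sigma2^{\kappa j}$. By independence across folds, (A.2) also holds in that norm. Thus $E'(Q^\circ)^2\le C$ on $\mathcal A$. By the Cauchy–Schwarz inequality, $E\tilde Q-E[1_{\mathcal A}E'Q^\circ]$ is negligible.

**Step 3: Bias.** Work on $\mathcal A$. Put $a_{l,j}=E'A_{l,j}$ for $j\le J$, and $a_{l,J+1}=\psi-E'\hat\psi_{l,J}$. Then
$$
\sum_{j=0}^{J+1}a_{l,j}=\psi-V,\qquad |a_{l,0}|\le\sigma,\qquad |a_{l,j}|\le Cg^\gamma2^{-\gamma j}\le\sigma2^{-\gamma j}\quad(j\ge1).
$$
For $k\ge2$, independence gives
$$
(\psi-V)^k-E'\Pi_k=\sum_{\substack{0\le j_1,\dots,j_k\le J+1\\ j_1+\dots+j_k>J}}\ \prod_{l=1}^ka_{l,j_l}.
$$
Every term has a factor with $j_l\ge1$. Bound that factor by $Cg^\gamma2^{-\gamma j_l}$ and each other factor by $\sigma2^{-\gamma j_l}$. Since $2^{-J}g=2h$, we obtain
$$
|(\psi-V)^k-E'\Pi_k|\le C(2L)^k\sigma^{k-1}h^\gamma.
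$$
For $k=1$, the error is at most $Ch^{p+1-v}$.

By Lemma 2(a), replacing every $E'\Pi_k$ by $(\psi-V)^k$ changes $E'Q^\circ$ by at most
$$
Ch^{p+1-v}+CLh^\gamma\sum_{k\ge2}(2L^{-4})^{k-1}\le Ch^{p+1-v}.
$$
After the replacement, the integrand is the Taylor polynomial of degree $L$ for $H(\psi/\lambda)$ around $V/\lambda$. Its remainder is $O(L^{-5L})$, which is negligible. Hence $E'Q^\circ=Q_\lambda+O(h^{p+1-v})$, and Lemma 2(b) completes the proof of (i).

**Step 4: Monotonicity.** Let $J=0$ and work on $\mathcal G$. Each factor of $\Pi_k$, $k\ge1$, is affine in $\theta$ and bounded by $\sigma$ for $\theta\in[0,1]$. Thus $|\Pi_k|\le\sigma^k$ and $|\partial_\theta\Pi_k|\le2k\sigma^k$. Likewise, $\partial_\theta V=-\Delta+O(\sigma)$.

By Lemma 2(a), the derivative of the $k$-th term of (3.3) is $O(kL^{-5k})$ for $k\ge1$. For $k=0$, it is $Q_\lambda'+O(L^{-5})$. Lemma 2(c) gives (ii).

**Step 5: Equivalence.** The weight $\lambda^{-1}H'(V/\lambda)$ in (A.3) is bounded by $C\Xi/\lambda$, so it concentrates at $Q(\theta)$. By Lemma 2(a) and (c), its integral tends uniformly to $-Q'(\theta)/\Delta$. Asymptotic equicontinuity of $(\hat m-m)/s(h)$ therefore gives, uniformly on $\Theta$,
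$$
\tilde Q(\theta)-Q(\theta)=-Q'(\theta)\,\hat\psi(Q(\theta),\theta)/\Delta+o_p(s(h)).
$$

The same equicontinuity gives
$$
\hat\psi(y,\theta)=\hat\psi(Q(\theta),\theta)+\Delta\,(y-Q(\theta))/Q'(\theta)+o_p(s(h))
$$
uniformly for $y$ within $O(s(h))$ of $Q(\theta)$. All sign changes of $\hat\psi(\cdot,\theta)$ on $[0,1]$ lie within $M^2\|\hat\psi-\psi\|$ of $Q(\theta)$. So $\hat Q$ has the same expansion as $\tilde Q$, which proves (iii). ∎

### A.3 A Family of Designs

Fix $\theta\in\Theta$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For $\ell\le a/2$, put $\Gamma(y)=\varphi((y-\theta)/\ell)$. Write $x_+^v=x^v1\{x>0\}$.

Given CDFs $F$ and $G$ on $[0,1]$ and a small $b>0$, let $P_t$ be the law under which $X$ is uniform on $[-1,1]$ and, for $y\in[0,1]$,
$$
\mu_1(x,y)=\tfrac14G(y)+\tfrac14x_+^v\{F(y)-t\varphi(x/b)\Gamma(y)\},\qquad \mu_0(x,y)=\tfrac14(3-x_+^v)\,y. \tag{A.4}
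$$
Here $G$ is the always-takers' distribution, $\Delta=1/4$ and $F_1=F-t\Gamma$. Since $F_0$ is uniform, estimating $\tau(\theta)$ in this family is the same as estimating $Q_1(\theta)$.

We have $P_t\in\mathcal P$ if $F$ and $F-t\Gamma$ are within $1/2$ of the identity in $\|\cdot\|_\alpha$ and
$$
0\le t\le c_0b^\gamma \tag{A.5}
$$
for a small constant $c_0$. Indeed, the $j$-th derivative in $x$ of the perturbation is $O(tb^{v-j})$.

If $G$ has a density and $|\Gamma'|\le CG'$, then $dP_t/dP_0=1+t\eta$, where
$$
E_0\eta=0,\qquad|\eta|\le Cb^v1\{0<X\le b\},\qquad nE_0\eta^2\le C/s(b)^2. \tag{A.6}
$$
When $v=0$ and $\ell$ is fixed, the same properties hold for the sharp design
$$
\mu_1=1\{x>0\}\{F-t\varphi(x/b)\Gamma\},\qquad \mu_0=1\{x\le0\}\,y .
$$

### A.4 Proof of Theorem 2

**Upper bounds.** Take $p=\beta-1$. For (4.1), use Theorem 1(i) with the largest $J$ such that $2^Jh\le h_*$. Then $\lambda\le L^7r_n$. For (4.2), use Theorem 1(ii) with the bandwidth $\max(h,h_\dagger)$. Then $\lambda\le L^7\rho_n$, and $h_\dagger^\gamma=\rho_n^\alpha$.

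For the lower bounds, let $B$ be the worst-case bias of an estimator $\check Q$. We may assume $B\le1$.

**Step 1: The term $h^\gamma$.** Take $F$ and $G$ uniform, $\ell=a/2$, $b=c_1h$ and $t=c_0b^\gamma$. The quantile is $\theta$ under $P_0$ and $\theta+t$ under $P_t$.

By (A.6) and $t\le s(b)$, the chi-square divergence between the two samples is at most $Ct^2/s(b)^2$. The Cauchy–Schwarz inequality gives
$$
|E_t\check Q(\theta)-E_0\check Q(\theta)|\le CC_0\,t\,s(h)/s(b)=CC_0c_1^\kappa\,t.
$$
For small $c_1$ this is at most $t/2$. Hence $B\ge t/4\ge ch^\gamma$.

**Step 2: The first floor.** Keep $G$ uniform and $\ell=a/2$. For large constants $A$, $C_1$ and $C_2$, set
$$
k=\lceil AL\rceil,\qquad b=C_2(k/n)^{1/(2\beta+1)},\qquad\delta=\frac{s(b)}{\sqrt{C_1k}}.
$$
Then $k\delta\le c_0b^\gamma$, $\delta\ge cr_n/L$ and $\delta\sqrt k\le r_n$. For a small constant $c_2$, let
$$
F(y)=y+c_2\delta^\alpha\,\Gamma(y)\cos\{\pi(y-\theta)/\delta\}.
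$$
All $P_t$ with $0\le t\le k\delta$ belong to $\mathcal P$.

Under $P_{j\delta}$, $0\le j\le k$, the quantile is $\theta+j\delta+e_j$, where $e_j$ is the unique solution of
$$
e_j=-(-1)^jc_2\delta^\alpha\cos(\pi e_j/\delta).
$$
It follows that $e_j=(-1)^je_0$. Since $|e_0|\le\delta/3$, we also have $|e_0|\ge c_2\delta^\alpha/2$.

Let $p_t$ be the joint density of the sample under $P_t$. The ratio $\partial_t^kp_t/p_t$ is $k!$ times the $k$-th elementary symmetric polynomial in the variables $\eta_i/(1+t\eta_i)$. Under $P_t$, these are independent and centered, with variance at most $C_1/(ns(b)^2)$. The distinct monomials are orthogonal, so
$$
E_t\Big(\frac{\partial_t^kp_t}{p_t}\Big)^2\le(k!)^2\binom nk\Big(\frac{C_1}{ns(b)^2}\Big)^k\le\delta^{-2k}.
$$
A $k$-th difference with step $\delta$ is bounded by $\delta^k$ times the supremum of the $k$-th derivative. Hence, for every statistic $S$,
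$$
\Big|\sum_{j=0}^k(-1)^j\binom kjE_{j\delta}S\Big|\le\sup_{0\le t\le k\delta}(E_tS^2)^{1/2}. \tag{A.7}
$$

The same alternating sum of the true quantiles equals $2^ke_0$. Taking $S=\check Q(\theta)$ yields
$$
B\ge|e_0|-2^{-k}\sup_t(E_tS^2)^{1/2}.
$$
If the variance is bounded by a fixed power of $n$, a large $A$ makes the last term $o(\delta^\alpha)$. Thus $B\ge c\,r_n^\alpha L^{-\alpha}$.

Steps 1 and 2 apply without change to the sharp family of A.3.

**Step 3: The floor for monotone estimators.** Take $\theta=1/2$, $F$ uniform, and
$$
b=h_\dagger,\qquad \ell=\rho_n/L^2,\qquad t=c_3\ell^\alpha
$$
with $c_3$ small. Let $G$ have a smooth density of at least $1/(4\ell)$ on $[\theta-\ell,\theta+\ell]$. Then $\|t\Gamma\|_\alpha\le1/2$, and (A.5) and (A.6) hold.

The increment $Q_1(\theta+\ell)-Q_1(\theta)$ is $\ell$ under $P_0$ and $\ell-t$ under $P_t$. Put $S=\check Q(\theta+\ell)-\check Q(\theta)\ge0$, and suppose that $B\le t/8$. Then
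$$
E_0S\le2\ell,\qquad E_0S-E_tS\ge t/2. \tag{A.8}
$$

Let $\Lambda=\prod_i(1+t\eta_i)$. Since $nb\ge\rho_n^{-2}$, Bernstein's inequality and (A.6) give $|\sum\eta_i|\le L/\rho_n$ and $\sum\eta_i^2\le C/\rho_n^2$, except with negligible $P_0$-probability. When these bounds hold,
$$
1-\Lambda\le-\log\Lambda\le t\Big|\sum_i\eta_i\Big|+t^2\sum_i\eta_i^2\le2tL/\rho_n.
$$
On the exceptional event, use $1-\Lambda\le1$ and $E_0S^2\le C$. Because $S\ge0$,
$$
E_0S-E_tS=E_0[S(1-\Lambda)]\le4t\ell L/\rho_n+o(t)=o(t).
$$
This contradicts (A.8). Hence $B>t/8\ge c\rho_n^\alpha L^{-2\alpha}$. Together with Step 1, this proves (4.2). ∎

### A.5 Proof of Theorem 3

Write $s=s(h)$. Use (A.4) with $t=0$ and $F$ uniform. On each side of zero, $\mu_d$ is a polynomial in $x$ of degree at most $v$, so $E_X\hat\psi=\psi$. For an interval $I$, the symmetrization argument of Lemma 1 bounds the conditional expected oscillation of $\hat\psi-\psi$ over $I$ by
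$$
C\Big\{\sum_iw_i^2P_X(Y_i\in I,D_i=d)\Big\}^{1/2}. \tag{A.9}
$$
When $\hat m(\infty)>0$, both inverses are within $4\|\hat\psi-\psi\|$ of $\theta$. By Lemma 1, their errors divided by $s$ are uniformly integrable.

If the outcomes with $D=d$ are uniform, (A.9) is $o(s)$ on intervals of length $O(s)$. In that case
$$
\hat Q_d(\theta)-\theta=-4\hat\psi(\theta,\theta)+o_p(s). \tag{A.10}
$$
By Lindeberg's theorem, $\hat\psi(\theta,\theta)/s$ has a centered nondegenerate normal limit. In particular, $\hat Q_0(\theta)$ has bias $o(s)$.

**Part (i).** Let $G$ be supported within $\varepsilon_n$ of $\theta$, where $0<\varepsilon_n=o(s)$. For $d=1$, put $y_\pm=\theta\pm2\varepsilon_n$ and $Z_\pm=\hat\psi(y_\pm,\theta)/s$.

Given $X=x$, the variance of $D(1\{Y\le y_-\}-\theta)$ is
$$
\tfrac3{16}\theta^2+\tfrac14x_+^v\theta(1-\theta)+o(1).
$$
At $y_+$, the first term becomes $\tfrac3{16}(1-\theta)^2$. The sums of $w_i^2/s^2$ on the two sides of the cutoff converge in probability to positive constants. Hence $Z_\pm$ converges in law to $N(0,\sigma_\pm^2)$, and $\sigma_->\sigma_+$ because $\theta>1/2$.

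By (A.9), uniformly for $y$ within $O(s)$ of $\theta$,
$$
\hat\psi(y,\theta)=\begin{cases}sZ_-+(y-\theta)/4+o_p(s),&y\le y_-,\\ sZ_++(y-\theta)/4+o_p(s),&y\ge y_+.\end{cases}
$$
Measuring the set on which $\hat\psi<0$ gives
$$
\{\hat Q_1^R(\theta)-\theta\}/s=4\max(-Z_+,0)-4\max(Z_-,0)+o_p(1).
$$
Its expectation tends to $4(\sigma_+-\sigma_-)/\sqrt{2\pi}<0$. Since $\hat Q_1\le\hat Q_1^R$ and $\hat Q_0$ has bias $o(s)$, part (i) follows.

**Part (ii).** Let $G$ be uniform, and let $U$ denote $\hat Q_1(\theta)$ under this law. Put $\alpha'=\min(\alpha,2)$ and
$$
T(u)=\{u+c_4|u-\theta|^{\alpha'}-c_4\theta^{\alpha'}\}/z,
$$
where $z$ is chosen so that $T(1)=1$. For small $c_4$, applying $T$ to all outcomes gives another law in the stated subclass.

Under the new law the estimator is distributed as $T(U)$, so its bias is
$$
\{E(U-\theta)+c_4E|U-\theta|^{\alpha'}\}/z.
$$
By (A.10) and Fatou's lemma, $E|U-\theta|^{\alpha'}\ge cs^{\alpha'}$. So under at least one of the two laws the absolute bias is at least $cs^{\alpha'}$. ∎

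### A.6 Proof of Theorem 4

**Upper bound.** Take $h=(Rn)^{-1/(2\beta+1)}$ and $p=\beta-1$. Then $s(h)=r_nR^{\kappa/(2\beta+1)}$, so Assumption 2 holds. Average the $R$ estimators that attain (4.1). The standard deviation is at most $Cs(h)/\sqrt R=Ch^\gamma$, and (4.1) bounds the bias.

**Lower bound.** For the first term, use (A.4) with $F$ and $G$ uniform, $\ell=a/2$, $b=h$ and $t=c_0h^\gamma$. Give every sample the law $P_0$, or give every sample the law $P_t$. The targets differ by $t$, and (A.6) bounds the chi-square divergence by a constant. Le Cam's two-point bound gives $\mathcal R\ge ch^\gamma$.

For the second term, use the family in Step 2 of A.4. Give sample $r$ the law $P_{j_r\delta}$, where the $j_r$ are independent. Under one prior, each $j_r$ is Binomial$(k,1/2)$ conditioned to be even. Under the other, it is conditioned to be odd.

By (A.7) with $|S|\le1$, the two marginal laws of a single sample are within $2^{1-k}$ in $L^1$. The two laws of all the data are therefore within $R2^{1-k}$, which tends to zero for large $A$.

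Under both priors, $j_r$ has mean $k/2$ and variance $k/4$. Thus $\bar\tau$ has mean $k\delta/2\pm e_0$ and standard deviation at most $r_n/\sqrt R$.

If $r_n/\sqrt R\le|e_0|/10$, Chebyshev's inequality places $\bar\tau$ within $|e_0|/2$ of its mean with probability at least $24/25$ under each prior. An estimator with error less than $|e_0|/2$ would then distinguish the priors, so $\mathcal R\ge c|e_0|$.

Otherwise $|e_0|<10r_n/\sqrt R\le10h^\gamma$, and the first lower bound already gives $\mathcal R\ge c|e_0|$. Since $|e_0|\ge c\,r_n^\alpha L^{-\alpha}$, the proof is complete. ∎
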